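# A Golden-Ratio Law for Probabilistic Maximum Coverage Bandits with Link-Dependent Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the probabilistic maximum coverage (PMC) bandit, an operator repeatedly selects up to $K$ of $n$ servers and is rewarded for each user that is reached and has demand. Variance-adaptive regret bounds for this problem assume that demand is independent of the links. We determine the price of dropping this assumption while the links of each user remain independent. Regret is measured against the exact optimum, with no limit on computation. First, suppose that $n/K\to\infty$ and that the horizon $T$ is superpolynomial in $n$ but subpolynomial in the number of actions. Then the minimax regret per user is $T^{1-(\ln\varphi+o(1))/\ln(n/K)}$, where $\varphi$ is the golden ratio. This rules out every bound of the form $\mathrm{poly}(n)\,T^{1-c}$ with $c>0$. Next, suppose that $K/n\to a\in(0,1)$, $T/K\to\infty$, $\ln T=o(K)$, and that there are at least two users. Then the minimax regret per user is $K(T/K)^{1/(1+\theta(a))+o(1)}$, where $\theta(a)$ is the best exponent in an inequality for Poisson thinning. Finally, we obtain the sharp leading constant in the degree needed to approximate OR in $L^1$ under product distributions.

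## I. INTRODUCTION

The PMC bandit [2] models an operator who must learn which nodes of a network to activate. In content delivery, the operator selects mirror servers, each server reaches each user with an unknown probability, and a user who is reached may or may not consume the content. Liu, Zuo, Xie, Joe-Wong and Lui [1] capture this application with *probabilistic feedback*, under which a user's demand is seen only when the user is covered. Their algorithm VA-CUCB has gap-dependent regret that is logarithmic in $T$ and polylogarithmic in $K$.

### A. PMC Bandit with Link-Dependent Demand

The analysis in [1] takes every link to be independent of all other outcomes, including demand. The authors regard this as a convenience, which can be relaxed whenever the expected reward has a closed form in the means. We ask how far their guarantee can be extended when there is no such form.

The question arises even if the links are independent of one another. The conditions that decide whether servers can reach a user may also affect whether the user wants the content. In crowdsensing, participants may move independently, while the value of sensing a location depends on who is there.

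Means then no longer determine the best action. Take one user, $K=1$, and independent links $X_1,X_2$ with means $0.6$ and $0.5$. If the demand is $X_2(1-X_1)$, the server with the better link earns nothing. For larger $K$, the best action can be hidden in an interaction among many links, of which the operator sees only a fraction in each round.

### B. Our Contributions

Write $\varphi=(1+\sqrt5)/2$. Our regret results concern the exact optimum under a cardinality constraint.

**(1) Small Budgets:** We construct a demand that is independent of any $k-1$ links, yet gives one hidden action an advantage of about $\varphi^{-k}$. A hidden parity gives only about $2^{-k}$. We also prove that the base $\varphi$ cannot be improved. This gives matching regret bounds when $n/K\to\infty$ and $\ln n\ll\ln T\ll K\ln(n/K)$ (Theorem 1).

**(2) Proportional Budgets:** For each limit $K/n\to a\in(0,1)$, we characterize the exact regret exponent when there are at least two users and $K\ll T\le e^{o(K)}$ (Theorem 2). The characterization is variational, and Theorem 3 gives explicit estimates.

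**(3) Algorithm Design:** One explore-then-commit algorithm attains both rates with probabilistic feedback and unknown link probabilities. It enumerates all actions, so it is not efficient.

**(4) Polynomial Approximation:** Over all product distributions and dimensions, the degree needed to approximate OR within $\epsilon$ in $L^1$ is $\log_\varphi(1/\epsilon)+O(\log\log(1/\epsilon))$ (Corollary 1).

## II. SYSTEM MODEL

Let $L$ be a set of $n$ candidate nodes and $V$ a set of targets. The action set is $\mathcal S=\{S\subseteq L:|S|\le K\}$. An outcome consists of links $X_{uv}\in\{0,1\}$ and demands $Y_v\in\{0,1\}$, for $u\in L$ and $v\in V$.

Let $\mathcal D$ be the class of outcome distributions under which, **for each $v$, the links $(X_{uv})_{u\in L}$ are mutually independent**. Nothing else is assumed. This class contains the content delivery model of [1].

Outcomes are drawn independently across rounds from an unknown $D\in\mathcal D$. In round $t$ the agent plays $S_t\in\mathcal S$. It observes $X_{t,uv}$ for all $u\in S_t$ and $v\in V$, and it observes $Y_{t,v}$ if one of these links covers $v$. The expected reward is
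$$r(S)=\sum_{v\in V}r_v(S),\qquad r_v(S)=\mathbb E\big[Y_v\,\mathbb I\{\exists u\in S:X_{uv}=1\}\big].$$
We study the minimax regret over algorithms that know $T$:
$$\mathrm{Reg}^*=\inf_{\text{alg}}\ \sup_{D\in\mathcal D}\ \mathbb E\sum_{t=1}^T\Big(\max_{S\in\mathcal S}r(S)-r(S_t)\Big).$$
In the terminology of [1], this is the $(1,1)$-approximate regret.

## III. ALGORITHM DESIGN

A random action that contains each node with probability $b$ sees a thinning of the successful links. The following definition measures how much reward can be concealed from such a view.

**Definition 1 (Pattern and exponent).** A *pattern* is a pair $(\lambda,g)$ with $\lambda>0$ and $g:\{0,1,\dots\}\to[-1,1]$. Let $N\sim\mathrm{Poi}(\lambda)$ and, given $N$, let $Z\sim\mathrm{Bin}(N,b)$. The *gain* of the pattern and its *visibility* at rate $b\in[0,1]$ are
$$\gamma=e^{-\lambda}|g(0)|,\qquad I_b=\mathbb E\big[\mathbb E[g(N)\mid Z]^2\big].$$
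For $b\in(0,1)$, let $\theta(b)$ be the largest number such that
$$\gamma\le I_b^{\theta(b)}\quad\text{for every pattern.}\tag{1}$$

Theorem 3 shows that $0<\theta(b)\le1/2$. Given $b$, put $\theta=\theta(b)$ and
$$B=\lceil8\ln(2|\mathcal S|T)\rceil,\quad \delta=\min\{1,B/T\}^{\frac1{1+\theta}},\quad \epsilon=\delta^\theta,\quad \Lambda=\ln\tfrac1\epsilon,\quad T_1=B\lceil1/\delta\rceil.\tag{2}$$

For each $\lambda\in(0,\Lambda]$, fix a function $h_\lambda$ with $h_\lambda(0)=0$ such that, for $N,Z$ as in Definition 1,
$$\mathbb E\big|\mathbb I\{N\ge1\}-\mathbb E[h_\lambda(Z)\mid N]\big|+\sqrt{\delta\,\mathbb E h_\lambda(Z)^2}\le3\epsilon.\tag{3}$$
Lemma 3 shows that it exists. Also fix an order on $L$, so that every action has prefixes.

**Algorithm 1** (Explore-then-commit by thinning)

1. **Input:** the rate $b$ and the horizon $T$. If $\Lambda<2$, play arbitrarily throughout.
2. For $t\le2T_1$, form $Q_t$ by including each node independently with probability $b$. If $|Q_t|\le K$, play $Q_t$. Otherwise abort and play arbitrarily from then on.
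3. Put $Z_{t,v}(S)=\sum_{u\in S\cap Q_t}X_{t,uv}$ and $\hat\mu_v(S)=\frac1{bT_1}\sum_{t\le T_1}Z_{t,v}(S)$.
4. For each $v$ and $S$, let $S'$ be the longest prefix of $S$ with $\hat\mu_v(S')\le\Lambda-2$, and let $\lambda=\hat\mu_v(S')+2$.
5. Split the values $Y_{t,v}h_\lambda(Z_{t,v}(S'))$, $T_1<t\le2T_1$, into $B$ equal blocks. Let $\hat r_v(S)$ be the median of the block means, clipped to $[0,1]$.
6. In the remaining rounds, play a maximizer of $\sum_v\hat r_v(S)$.

Since $h_\lambda(0)=0$, step 5 uses a demand only when it was observed.

## IV. THEORETICAL ANALYSIS

### A. Main Results

All $o(1)$ terms below are uniform in $|V|$.

**Theorem 1 (Small budgets).** *If $n/K\to\infty$, $\ln n=o(\ln T)$ and $\ln T=o(K\ln(n/K))$, then*
$$\mathrm{Reg}^*=|V|\;T^{\,1-\frac{\ln\varphi+o(1)}{\ln(n/K)}}.$$

**Theorem 2 (Proportional budgets).** *If $K/n\to a\in(0,1)$, $T/K\to\infty$, $\ln T=o(K)$ and $|V|\ge2$, then*
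$$\mathrm{Reg}^*=|V|\,K\,(T/K)^{\frac1{1+\theta(a)}+o(1)}.$$

**Theorem 3 (The exponent).** *The function $\theta$ is continuous and nondecreasing. It equals $1/2$ on $[1/2,1)$, and $\theta(b)\ge1/(2\log_2(1/b))$ for $b\le1/2$. There is an absolute constant $C_0>1$ such that, for all $b\in(0,1)$,*
$$\frac{\ln\varphi}{\ln(C_0/b)}\le\theta(b)\le\frac{\ln\varphi}{\ln(1/b)}.\tag{4}$$

**Theorem 4 (Finite-time bounds).**

*(i) If $\Pr[\mathrm{Bin}(n,b)>K]\le T^{-2}$, then on every $D\in\mathcal D$ Algorithm 1 has regret $O\big(|V|T\epsilon\sqrt{\ln(e/\epsilon)}\big)$, with $\epsilon$ as in (2) and an absolute implied constant.*

*(ii) If $n\ge100K$, $k$ is an integer with $4\le k\le K/72$, and $T\le(n/K)^k$, then*
$$\mathrm{Reg}^*\ge\frac{|V|T}{128k}\,\varphi^{-k}e^{-36k^2/K}.$$

### B. Analysis

Write $\pi_\lambda(i)=e^{-\lambda}\lambda^i/i!$ and $\nabla g(i)=g(i+1)-g(i)$. For a pattern, define
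$$m_j=\mathbb E[\nabla^jg(N)],\qquad c_j=m_j\sqrt{\lambda^j/j!}.$$
The $c_j$ are the Charlier coefficients of $g$. Thinning damps $c_j^2$ by $b^j$, so a pattern is hard to see when its first coefficients are small. The first two lemmas determine the largest gain of such a pattern.

**Lemma 1 (A hard pattern).** *For each integer $k\ge4$ there is a pattern with $\gamma\ge\varphi^{-k}/(8k)$, with $c_j=0$ for $j<k$, and with $g(i)=0$ for $i>6k$.*

**Lemma 2 (Optimality of the base).** *There is an absolute constant $C\ge1$ such that, for every pattern and every integer $k\ge1$,*
$$\gamma\le C\sqrt k\,\varphi^{-k}+C^k\max_{j<k}|c_j|.$$

Both are proved with Bessel functions, in Sections VIII-B and VIII-C. The golden ratio enters through the identity $\varphi-1/\varphi=1$. The next two lemmas, proved in Section VIII-E, turn (1) into an estimator for arbitrary independent links.

**Lemma 3 (Censored estimation).** *For $0<\lambda\le\Lambda$ there is a function $h_\lambda$ satisfying $h_\lambda(0)=0$ and (3).*

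**Lemma 4 (Poisson domination).** *Let $N$ be a sum of independent Bernoulli variables with $\mathbb EN=\mu$, and let $\lambda\in[\mu+1,\mu+3]$. Then $\Pr[N=i]\le e^4\sqrt\lambda\,\pi_\lambda(i)$ for all $i$.*

Theorems 2–4 are proved in the appendix. Theorem 1 follows from the last two of them.

*Proof of Theorem 1.* Let $k=\lceil\ln T/\ln(n/K)\rceil$. Then $k\to\infty$ and $k=o(K)$, so Theorem 4(ii) gives $\mathrm{Reg}^*\ge|V|T\varphi^{-(1+o(1))k}$.

For the upper bound take $b=\frac K{en}T^{-2/K}$. Then
$$\Pr[\mathrm{Bin}(n,b)\ge K]\le\tbinom nKb^K\le T^{-2},\qquad \ln(1/b)=(1+o(1))\ln(n/K).$$
Also $B=O(n+\ln T)=T^{o(1)}$. By (2) and (4), $\epsilon=\varphi^{-(1+o(1))k}$. Theorem 4(i) completes the proof. ∎

### C. Discussions

Theorem 1 shows that the guarantee of [1] has no counterpart for exact regret on $\mathcal D$. No algorithm has regret $\mathrm{poly}(n,|V|)\,T^{1-c}$ for a fixed $c>0$.

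Our lower bounds hold even if the agent knows all the means and always sees the demands. They use one or two targets, whose links are all mutually independent. The factor $|V|$ comes from identical copies of these targets, as in [4]. If links must also be independent across targets, the same proofs give the lower bounds without that factor.

The lower bounds do not apply to $(1-1/e)$-approximate regret. The reward remains monotone and submodular, so online submodular maximization [7], [8] is available for that weaker benchmark.

## V. APPLICATIONS

### A. Content Delivery and Crowdsensing

In the range of Theorem 2, the regret exponent depends only on the fraction of servers or participants that the operator can afford. It is $2/3$ when at least half can be selected. When one percent can be selected, Theorem 3 places it between $0.90$ and $0.94$. At every fixed fraction, uniform exploration followed by commitment attains the optimal exponent.

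### B. Approximating OR under Product Distributions

Consider the least $L^1$ error with which a polynomial of degree less than $k$ approximates OR. Let $e_k$ be the supremum of this error over all $d$ and all product distributions on $\{0,1\}^d$.

**Corollary 1.** *For $k\ge4$, we have $\varphi^{-k}/(8k)\le e_k\le O(k\varphi^{-k})$.*

The proof is in Section VIII-H.

## VI. RELATED WORK

The PMC bandit originates with Chen et al. [2]. Merlis and Mannor [3], [4] gave variance-sensitive upper and lower bounds, and Liu et al. [1], [5] extended the upper bounds to triggered feedback. In these works the expected reward is a known function of the means.

The closest lower bound is due to Simchowitz, Jamieson and Recht [6]. They plant a dependent $K$-set among otherwise independent arms and force an exhaustive search, with a gap exponentially small in $K$. They also ask whether low-order statistics suffice at larger gaps. Our instances follow their planting idea. Our results give the sharp trade-off between interaction order and gap when the dependence is carried by the demand.

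Estimating coverage from a random subset of the links is a form of lossy population recovery. For arbitrary distributions, Polyanskiy, Suresh and Wu [9] showed that its sample complexity is $\epsilon^{-2\max\{1,(1-b)/b\}}$ up to logarithms. The value $\theta=1/2$ for $b\ge1/2$ mirrors their parametric regime. For small $b$, independent links replace their exponent of about $2/b$ by $1/\theta(b)=\log_\varphi(1/b)+O(1)$. Lemma 3 adapts the duality between linear estimators and hard perturbations from [9], [10].

Degree $O(\log(1/\epsilon))$ is known to suffice for approximating OR under product distributions [11], [12]. Corollary 1 supplies the leading constant. The two nearly orthogonal subspaces in the proof of Lemma 2 are suggested by the Borodin–Okounkov formula for Toeplitz determinants [13]. Tensor powers, the median of means, and change of measure [14] are standard tools.

## VII. CONCLUSION

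For link-dependent demand, we determined the minimax regret exponent of the PMC bandit in the ranges of Theorems 1 and 2. We have not found a closed form for $\theta(b)$ when $b<1/2$. We also do not know whether the logarithmic dependence on $n/K$ survives when the links of a target are arbitrarily dependent.

## VIII. APPENDIX

### A. Facts and Definitions

**Charlier expansion.** For bounded $f$ and $W\sim\mathrm{Poi}(x)$, Parseval's identity reads [15, Ch. 18]
$$\mathbb Ef(W)^2=\sum_{j\ge0}\frac{x^j}{j!}\big(\mathbb E\nabla^jf(W)\big)^2.$$
In Definition 1, $Z\sim\mathrm{Poi}(b\lambda)$ is independent of $N-Z$. Applying the identity to $f(i)=\mathbb Eg(i+N-Z)$ gives
$$I_b=\sum_jb^jc_j^2,\qquad\sum_jc_j^2=\mathbb Eg(N)^2\le1.\tag{5}$$

The entire function $x\mapsto\sum_i\pi_x(i)g(i)$ has $j$-th derivative $m_j$ at $\lambda$. Evaluating its Taylor series at $x=\lambda z$ gives
$$\sum_i\pi_\lambda(i)g(i)z^i=e^{\lambda(z-1)}\sum_j\frac{m_j\lambda^j}{j!}(z-1)^j.\tag{6}$$
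Hence $c_0=\dots=c_{k-1}=0$ if and only if (6) vanishes to order at least $k$ at $z=1$. This is also equivalent to $g$ being orthogonal under $\pi_\lambda$ to all polynomials of degree less than $k$. Setting $z=0$ gives
$$\gamma\le e^{-\lambda}\sum_j|c_j|\sqrt{\lambda^j/j!}.\tag{7}$$

**Products of patterns.** Take two patterns with independent counts $N_1,N_2$. Their product has intensity $\lambda_1+\lambda_2$ and function
$$g(i)=\mathbb E[g_1(N_1)g_2(N_2)\mid N_1+N_2=i].$$
Its gain is the product of the two gains. Its visibility is at most the product of the two visibilities. Indeed, for independent thinnings $Z_1,Z_2$, the conditional law of $Z=Z_1+Z_2$ given $(N_1,N_2)$ depends only on $N=N_1+N_2$. So $\mathbb E[g(N)\mid Z]=\mathbb E[g_1g_2\mid Z]$, and conditioning on $(Z_1,Z_2)$ instead can only increase the second moment.

**Bessel functions.** We use the following classical facts [16], for $\lambda>0$ and integers $l$ and $k\ge0$:
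$$e^{\lambda(z-1/z)}=\sum_lJ_l(2\lambda)z^l,\qquad|J_{-l}(2\lambda)|=|J_l(2\lambda)|\le1,$$
$$\int_0^\infty e^{-\lambda}J_k(2\lambda)\,d\lambda=\frac{\varphi^{-k}}{\sqrt5}.\tag{8}$$
Cauchy's estimate on the circle $|z|=R\ge1$ gives
$$|J_l(2\lambda)|\le e^{\lambda(R-1/R)}R^{-l}.\tag{9}$$

### B. Proof of Lemma 1

The part of the integral (8) over $\lambda>k$ is at most $e^{-k}\le0.126\,\varphi^{-k}$. So some $\lambda\in(0,k]$ satisfies $e^{-\lambda}J_k(2\lambda)\ge0.32\,\varphi^{-k}/k$. Define
$$f(i)=\sum_{j=\max(i,k)}^{6k}\frac{\lambda^{j-k}}{(j-k)!}\,\frac{(-\lambda)^{j-i}}{(j-i)!}.$$
This vanishes for $i>6k$. Without the upper limit, the sum is the coefficient of $z^{i-k}$ in $e^{\lambda z}e^{-\lambda/z}$. Therefore
$$|f(i)-J_{i-k}(2\lambda)|\le e^\lambda\max_{l>5k}\frac{\lambda^l}{l!}\le e^k(e/5)^{5k}\le e^{-2k}.$$
Thus $(\lambda,f/2)$ is a pattern, with gain at least $\frac12(0.32\,\varphi^{-k}/k-e^{-2k})\ge\varphi^{-k}/(8k)$. Finally, the binomial theorem gives
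$$\sum_i\frac{\lambda^i}{i!}f(i)z^i=\sum_{j=k}^{6k}\frac{\lambda^{2j-k}}{(j-k)!\,j!}(z-1)^j.$$
By (6), $c_j=0$ for $j<k$. ∎

### C. Proof of Lemma 2

Since $\gamma\le1$, we may assume that $k$ exceeds an absolute constant. Put $c=\max_{j<k}|c_j|$.

If $\lambda\ge k\ln\varphi$, then $\gamma\le e^{-\lambda}\le\varphi^{-k}$. If $\lambda\le k/8$, then $\lambda^j/j!\le(e/8)^j\le\varphi^{-2j}$ for $j\ge k$, and (7) gives $\gamma\le kc+3\varphi^{-k}$. It remains to treat $k/8<\lambda<k\ln\varphi$.

**Two subspaces.** Work in $L^2$ of the unit circle with normalized measure. The function $\psi(z)=e^{\lambda(z-1/z)}$ has modulus one there. Let $\mathcal A$ and $\mathcal B$ be the closed spans of the orthonormal systems $\{z^i:i<0\}$ and $\{z^l\psi:l\ge k\}$. Note that $|\langle z^l\psi,z^i\rangle|=|J_{l-i}(2\lambda)|$.

Since $2\sinh(1/4)\ln\varphi<0.244$, inequality (9) with $R=e^{1/4}$ gives $|J_l(2\lambda)|\le e^{0.244k-l/4}$. For large $k$, therefore,
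$$\sum_{l\ge k,\ i<0}J_{l-i}(2\lambda)^2=O(e^{-0.012k})\le\tfrac14.$$
So $|\langle x,y\rangle|\le\frac12\|x\|\|y\|$ for $x\in\mathcal A$ and $y\in\mathcal B$. It follows that $\mathcal A+\mathcal B$ is closed and that $\|x+y\|^2\ge\frac34\|y\|^2$.

Let $q=x+y$ be the orthogonal projection of the constant $1$ onto $\mathcal A+\mathcal B$. Since $1\perp\mathcal A$,
$$\|q\|^2=\langle1,y\rangle\le\frac2{\sqrt3}\|q\|\Big(\sum_{l\ge k}J_l(2\lambda)^2\Big)^{1/2}.$$
Inequality (9) with $R=\varphi$ reads $|J_l(2\lambda)|\le e^\lambda\varphi^{-l}$. Hence $\|q\|\le2e^\lambda\varphi^{-k}$.

**A polynomial.** Put $p=e^{-\lambda z}(1-q)$. Because $1-q\perp\mathcal A$, the function $p$ has no negative frequencies. Because $1-q\perp\mathcal B$, the function $(1-q)/\psi$ has only frequencies below $k$, and so does $p=e^{-\lambda/z}(1-q)/\psi$. Thus $p$ is a polynomial of degree less than $k$. Also $\|p\|\le e^\lambda\|1-q\|\le e^\lambda$, so the absolute values of its coefficients sum to at most $\sqrt k\,e^\lambda$.

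Write $q=1-e^{\lambda z}p=\sum_{i\ge0}q_iz^i$. Use Cauchy–Schwarz for $i\le6k$ and expand the product for $i>6k$. As $\lambda<k/2$, this gives
$$\sum_i|q_i|\le\sqrt{6k+1}\,\|q\|+\sqrt k\,e^\lambda\sum_{l>5k}(e/10)^l\le7\sqrt k\,e^\lambda\varphi^{-k}.$$

**Pairing with $g$.** Write $p=\sum_{j<k}p_j(z-1)^j$, so that $\sum_j|p_j|\le2^k\sqrt k\,e^\lambda$. Pairing the Taylor coefficients at zero of $e^{\lambda(z-1)}(z-1)^j$ with $g$ gives $m_j$. The identity $1=q+e^{\lambda z}p$ therefore yields
$$e^{-\lambda}g(0)=e^{-\lambda}\sum_iq_ig(i)+\sum_{j<k}p_jm_j.$$
For $j<k$ we have $|m_j|\le c\,(k/\lambda)^{j/2}\le8^{k/2}c$. Hence $\gamma\le7\sqrt k\,\varphi^{-k}+\sqrt k\,(2\varphi\sqrt8)^kc$. ∎

### D. Proof of Theorem 3

By (5), (7) and Cauchy–Schwarz, $\gamma\le e^{-\lambda+\lambda/(2b)}\sqrt{I_b}$. So $\theta(b)\ge1/2$ for $b\ge1/2$. Small constant functions $g$ show that $\theta(b)\le1/2$ for every $b$.

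For $0<b\le b'<1$, (5) and Hölder's inequality give $I_b\le I_{b'}\le I_b^{\ln b'/\ln b}$. Therefore
$$\theta(b')\frac{\ln b'}{\ln b}\le\theta(b)\le\theta(b').$$
This proves monotonicity and continuity. Taking $b'=1/2$ proves the bound for $b\le1/2$.

The pattern of Lemma 1 has $I_b\le b^k$, so $\varphi^{-k}/(8k)\le b^{k\theta(b)}$. Letting $k\to\infty$ gives the upper bound in (4).

For the lower bound put $C_0=(C\varphi)^2$, with $C$ from Lemma 2. Take a pattern with $0<I_b<1$; the cases $I_b\in\{0,1\}$ are immediate. Its $l$-th power has gain $\gamma^l$ and visibility at most $I_b^l$. Let
$$k=\lfloor l\ln(1/I_b)/\ln(C_0/b)\rfloor.$$
By (5), the first $k$ coefficients of this power are at most $(I_b^l/b^k)^{1/2}\le(C\varphi)^{-k}$ in absolute value. For large $l$, Lemma 2 gives $\gamma^l\le(C\sqrt k+1)\varphi^{-k}$. Taking $l$-th roots and letting $l\to\infty$ yields $\gamma\le I_b^{\ln\varphi/\ln(C_0/b)}$. ∎

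### E. Proofs of Lemma 3, Lemma 4 and Theorem 4(i)

*Proof of Lemma 3.* Give $L^1(\pi_\lambda)\oplus L^2(\pi_{b\lambda})$ the norm $\|x\|_1+\sqrt\delta\|y\|_2$. The infimum of the left side of (3) is the distance from $(\mathbb I\{N\ge1\},0)$ to the subspace
$$\{(\mathbb E[h(Z)\mid N],\,h):h\in L^2(\pi_{b\lambda}),\ h(0)=0\}.$$
By Hahn–Banach, this distance equals $\mathbb E[g(N)\mathbb I\{N\ge1\}]$ for some pair $(g,w)$ that annihilates the subspace and has $\|g\|_\infty\le1$ and $\|w\|_2\le\sqrt\delta$. Annihilation means that $w(Z)=-\mathbb E[g(N)\mid Z]$ on $\{Z\ge1\}$.

Change only the value $g(0)$ to obtain a function $g'$ with $\mathbb E[g'(N)\mid Z=0]=0$. Since $N=0$ forces $Z=0$, the other conditional means are unchanged. Thus $\mathbb E[\mathbb E[g'(N)\mid Z]^2]\le\delta$.

If $|g'(0)|>1$, then $g'/|g'(0)|$ defines a pattern with gain $e^{-\lambda}\ge\epsilon=\delta^\theta$ and visibility less than $\delta$. This contradicts (1). So $(\lambda,g')$ is itself a pattern, and
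$$\mathbb E[g(N)\mathbb I\{N\ge1\}]=\mathbb Eg'(N)-e^{-\lambda}g'(0)\le\sqrt\delta+\delta^\theta\le2\epsilon.$$
The infimum is at most $2\epsilon$, so some $h$ satisfies (3). ∎

*Proof of Lemma 4.* First, $\Pr[N=0]\le e^{-\mu}\le e^3\pi_\lambda(0)$. For $i\ge1$ we may assume $\mu>0$. Use $\mathbb Ex^N\le e^{\mu(x-1)}$ at $x=i/\mu$, together with $i!\le e\sqrt i\,(i/e)^i$:
$$\Pr[N=i]\le e^{-\mu}(e\mu/i)^i\le e\sqrt i\,\pi_\mu(i)\le e^4\sqrt i\,(1-1/\lambda)^i\pi_\lambda(i).$$
Finally, $\sqrt i\,e^{-i/\lambda}\le\sqrt\lambda$. ∎

*Proof of Theorem 4(i).* The bound is trivial if $\Lambda<2$. Otherwise $B/\delta=T\epsilon\ge1$ and $2T_1\le4T\epsilon\le T$. We analyze the estimates as if oversized sets could be played. The actual run differs with probability at most $1/T$, which costs at most $|V|$ in regret.

**The first $T_1$ rounds.** Fix $v$ and let $\mu_v(S)=\sum_{u\in S}\mathbb EX_{uv}$. By (4), $b\ge e^{-1/\theta}$, so $b/\delta\ge e^{(\Lambda-1)/\theta}\ge2\Lambda-1$. If $\mu_v(S)\le\Lambda$, Bernstein's inequality gives
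$$\Pr[|\hat\mu_v(S)-\mu_v(S)|>1]\le2e^{-bT_1/(2\Lambda+1)}\le2e^{-B/8}\le\frac1{|\mathcal S|T}.$$
Condition on first-phase data for which none of these deviations occurs.

Successive prefixes differ by at most one in $\mu_v$. If $\mu_v(S')>\Lambda-1$, some prefix of $S'$ would have mean in $(\Lambda-1,\Lambda]$, and hence an estimate above $\Lambda-2$. This is impossible because $\hat\mu_v$ is monotone. So $\mu_v(S')\le\Lambda-1$, and
$$\mu_v(S')+1\le\lambda\le\min\{\mu_v(S')+3,\ \Lambda\}.$$

If $S'\ne S$, the next prefix has mean at most $\Lambda$ and an estimate above $\Lambda-2$. Then $\mu_v(S')>\Lambda-4$. In all cases, $0\le r_v(S)-r_v(S')\le e^4\epsilon$.

**The next $T_1$ rounds.** Given the whole outcome of a round, $Z_{t,v}(S')$ is binomial with parameters $\sum_{u\in S'}X_{t,uv}$ and $b$. Put $A=e^4\sqrt\Lambda$. By Lemma 4 and (3), each value in step 5 has mean within $3A\epsilon$ of $r_v(S')$ and second moment at most $9A\epsilon^2/\delta$.

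By Chebyshev's inequality, a block mean is within $6\sqrt A\,\epsilon$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-B/8}$. A union bound over $\mathcal S$ now gives, unconditionally,
$$\mathbb E\max_S|\hat r_v(S)-r_v(S)|\le O(\epsilon\sqrt\Lambda)+2/T.$$
The expected gap of the committed action is at most twice the sum of these errors over $v$. Exploration costs at most $4|V|T\epsilon$. ∎

### F. Proof of Theorem 4(ii)

**From Poisson counts to links.** Take the pattern of Lemma 1, with its sign chosen so that $g(0)<0$. Let $p=\lambda/(K+\lambda)$, and let $\nu$ be the $\mathrm{Bin}(K,p)$ law. For $i\le6k$,
$$\nu(i)=\binom Ki\Big(\frac\lambda K\Big)^i\Big(1+\frac\lambda K\Big)^{-K}\ge\pi_\lambda(i)\prod_{l<i}\Big(1-\frac lK\Big)\ge\kappa\,\pi_\lambda(i),$$
where $\kappa=e^{-36k^2/K}$. Define $F(i)=\kappa g(i)\pi_\lambda(i)/\nu(i)$ for $0\le i\le K$. Then $|F|\le1$, and $F$ is orthogonal under $\nu$ to all polynomials of degree less than $k$. Put $\gamma'=-\nu(0)F(0)=\kappa\gamma$.

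**Instances.** All targets are identical copies of one target, so we count the reward of one. Its links $X_u$ are independent Bernoulli$(p)$ variables. For a $K$-set $H\subseteq L$, let $F_H=F(\sum_{u\in H}X_u)$ and
$$\Pr[Y=1\mid X]=\tfrac12+\tfrac14F_H.$$
In the null instance, $Y$ is an independent fair coin. We reveal $Y$ in every round.

Let $\chi(S,H)=\mathbb E[\mathbb E[F_H\mid X_S]^2]$. By symmetry, $F_H$ is orthogonal to every monomial of degree less than $k$. In the orthonormal product basis, its squared coefficients are therefore supported on subsets of $H$ of size at least $k$, and they sum to at most one. The quantity $\chi(S,H)$ is the sum of those indexed by subsets of $S$.

Let $H$ be the image of a uniformly random injection $[K]\to L$. A given $j$-subset of $[K]$ lands in $S$ with probability at most $(K/n)^j$. Hence
$$\mathbb E_H\,\chi(S,H)\le(K/n)^k\qquad\text{for every }S\in\mathcal S.\tag{10}$$

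**Gaps.** Since $\mathbb EF_H=0$,
$$r(S)=\tfrac12\big(1-(1-p)^{|S|}\big)-\tfrac14\mathbb E[F_H\mathbb I\{X_S=0\}].$$
The last term contributes $\gamma'/4$ when $S=H$, and at most $\sqrt{\chi(S,H)}/4$ in general. Call $S$ *good* if $\chi(S,H)\ge\gamma'^2/4$. Every other action has gap at least $\gamma'/8$.

**Change of measure.** Under the null, the actions do not depend on $H$. By (10) and Markov's inequality, the expected fraction of good rounds, averaged over $H$, is at most
$$4(K/n)^k/\gamma'^2\le256k^2(e\varphi^2/100)^k<0.11.$$

For $|x|\le1$, the binary divergence satisfies $\mathrm{kl}(\frac12,\frac12+\frac x4)\le x^2/6$. By the chain rule and (10), the divergence from the null history to the history under $H$ is on average at most $T(K/n)^k/6\le1/6$. By Pinsker's inequality, the average total variation distance is below $0.29$.

Thus, for some $H$, at least half of the rounds in expectation are not good. The regret is at least $|V|T\gamma'/16$, and Lemma 1 gives the stated bound. ∎

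### G. Proof of Theorem 2

Put $\tau=T/K$. Inequalities in this proof are asserted far enough along the sequence of parameters.

For the upper bound, fix $b\in(0,a)$. Then $\Pr[\mathrm{Bin}(n,b)>K]\le e^{-\Omega(K)}\le T^{-2}$ and $B=O(K)$. Theorem 4(i) gives regret at most $|V|K\tau^{1/(1+\theta(b))+o(1)}$. Let $b\uparrow a$ and use the continuity of $\theta$.

For the lower bound, we add a second target that makes exploration costly. We also add a second pattern that makes cheap actions almost uninformative.

**Constants and patterns.** Fix $a'\in(a,1)$, $\vartheta\in(\theta(a'),1)$ and $\eta\in(0,1/2)$. Choose $\xi\in(0,a'-a)$ with $2\xi\le2^{-3/\eta}$. Put
$$\beta=\xi(1-a)/3,\qquad s=\lfloor\beta K\rfloor,\qquad\delta=\tau^{-1/(1+\vartheta)}.$$
Implied constants below may depend on these fixed choices.

Since $\vartheta>\theta(a')$, some pattern has $\gamma>I_{a'}^\vartheta$, which forces $0<I_{a'}<1$. A suitable power $(\lambda_1,g_1)$ of it has $I_{a'}(g_1)\le\delta$ and gain $\Omega(\delta^\vartheta)$.

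The pattern with $\lambda=\ln2$, $g(0)=-1$ and $g(i)=1$ for $i\ge1$ has mean zero and gain $1/2$. By (5), it has $I_y\le y$. Let $(\lambda_2,g_2)$ be its $\lceil\eta\log_2\tau\rceil$-th power. This has mean zero, gain at least $\tau^{-\eta}/2$, and $I_{2\xi}(g_2)\le\tau^{-3}$.

Choose the sign of $g_1$ so that $g_1(0)g_2(0)<0$. The product of the two gains is
$$\Gamma=\Omega\big(\tau^{-\vartheta/(1+\vartheta)-\eta}\big),\qquad\text{so}\quad\Gamma\ge2\tau^{-3/2}.$$

**Instances.** Partition $L$ into $M$ and $U$ with $|M|=K-s$, and put $w=|M|/n$. Give the nodes independent Poisson counts as follows.

- Each $u\in M$ has $N^1_u\sim\mathrm{Poi}(w\lambda_1/|M|)$ and $N^2_u=0$.
- Each $u\in U$ has $N^1_u\sim\mathrm{Poi}((1-w)\lambda_1/s)$ and $N^2_u\sim\mathrm{Poi}(\lambda_2/s)$.

Node $u$ covers the first target when $N^1_u+N^2_u\ge1$. For an $s$-set $H\subseteq U$, the demand of that target has conditional mean $\frac12+\frac14F_H$, where
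$$F_H=g_1\Big(\sum_{u\in M\cup H}N^1_u\Big)\,g_2\Big(\sum_{u\in H}N^2_u\Big).$$
In the null instance the conditional mean is $\frac12$.

The second target always has demand. Each node of $M$ covers it independently with probability $1/K$, and no node of $U$ covers it. We use $\lfloor|V|/2\rfloor$ identical copies of this pair and make any leftover target unreachable. We count the reward of one pair. The agent is shown all demands and the counts of the selected nodes.

For an action $S$, put
$$x=|S\cap M|/|M|,\qquad y=|S\cap H|/s,\qquad\bar y=|S\cap U|/|U|.$$
By independence of the counts,
$$\chi(S,H):=\mathbb E\big[\mathbb E[F_H\mid\text{counts on }S]^2\big]=I_{wx+(1-w)y}(g_1)\,I_y(g_2).$$

Call $S$ a *hit* if $y>\bar y+\xi$. Call it *cheap* if $|S\cap U|\le2s$, and *costly* otherwise. We always have $wx+(1-w)\bar y=|S|/n\le K/n$. A cheap action also has $\bar y\le2s/(n-K)\le\xi$. Therefore an action that is not a hit satisfies
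$$\chi(S,H)\le\delta,\qquad\text{and}\qquad\chi(S,H)\le\tau^{-3}\ \text{ if it is cheap.}\tag{11}$$

**Gaps.** Let $j=|M\setminus S|$ and $\lambda=\lambda_1+\lambda_2$. Compared with $M\cup H$, the action $S$ loses at least $j/(eK)$ on the second target.

Since $|S\cap U|\le s+j$, the total intensity of $S$ on the first target is at most $\lambda+j\lambda/s$. Its gain there under the null is thus at most $\lambda e^{-\lambda}j/(2s)$. This is $o(1)\cdot j/K$, because $\lambda_2\to\infty$. Treating $F_H$ as in Section VIII-F, we obtain under $H$
$$r(M\cup H)-r(S)\ge\frac j{3K}+\frac\Gamma4-\frac{\sqrt{\chi(S,H)}}4.$$
A costly action has $j>s$. By (11), a non-hit therefore has gap at least $\beta/4$ if it is costly, and at least $\Gamma/8$ if it is cheap.

**Change of measure.** We bound the regret averaged over uniform $H$, so the algorithm may be taken to be deterministic. Put $c=\xi^2\beta$ and $T_0=\lfloor cK/\delta\rfloor$. For fixed $H$, stop the run just before its first hit, just before its $(T_0+1)$-th costly action, or after round $T$, whichever comes first.

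Let $E_H$ be the event that the run stops just before a hit. Let $\bar p$ and $\bar q$ be its probabilities under $H$ and under the null, each averaged over $H$.

By Hoeffding's inequality for sampling without replacement, a fixed action is a hit for at most a fraction $e^{-2\xi^2s}$ of the sets $H$. Hence $\bar q\le Te^{-2\xi^2s}\le e^{-cK}$.

For $|z|\le1$ we have $\mathrm{kl}(\frac12+\frac z4,\frac12)\le z^2/4$. By (11), the divergence of the stopped history under $H$ from that under the null is at most $(T_0\delta+T\tau^{-3})/4$. Data processing and convexity give
$$\bar p\,cK-\ln2\le\mathrm{kl}(\bar p,\bar q)\le(c/4+o(1))K.$$
Thus $\bar p\le1/2$.

Outside $E_H$, either $T_0$ costly non-hits are played, or all $T$ actions are non-hits. The average regret per pair is therefore at least
$$\tfrac12\min\{T_0\beta/4,\ T\beta/4,\ T\Gamma/8\}=\Omega\big(K\tau^{1/(1+\vartheta)-\eta}\big).$$
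Letting $\eta\downarrow0$, $\vartheta\downarrow\theta(a')$ and $a'\downarrow a$ completes the proof. ∎

### H. Proof of Corollary 1

Take the function $F_H$ of Section VIII-F on its $K$ variables. For every polynomial $P$ of degree less than $k$,
$$\mathbb E|\mathrm{OR}-P|\ge|\mathbb E[F_H(\mathrm{OR}-P)]|=\kappa\gamma.$$
Letting $K\to\infty$ gives the lower bound.

For the upper bound, let $N$ count the ones and let $\mu=\mathbb EN$. If $\mu\ge k$, the constant $1$ has error at most $e^{-k}$. Otherwise, restrict to polynomials in $N$ of degree less than $k$. By linear programming duality, their least error equals $\Pr[N=0]\,|f(0)|$ for some $f$ with $|f|\le1$ that is orthogonal to all of them.

Put $\lambda=\mu+1$. By Lemma 4,
$$g(i)=\frac{f(i)\Pr[N=i]}{e^4\sqrt\lambda\,\pi_\lambda(i)}$$
defines a pattern, and its coefficients $c_j$ vanish for $j<k$. Lemma 2 bounds the error by $e^4C\sqrt{k(k+1)}\,\varphi^{-k}$. ∎
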